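# Laguerre estimation in the multiplicative censoring model of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_i=X_iU_i$, where $X_i$ has an unknown density $f$ on $\mathbb R^+$, $U_i$ is an independent $\beta(1,k)$ variable, and the real number $k\ge1$ is unknown as well. There is no auxiliary sample. The pair $(k,f)$ is identifiable under the condition $\mathbb P(X\le x)=o(x^{k+1})$ as $x\to0$, and this exponent is sharp. Suppose that $k\in[1,K]$ with $K>1$ known, and that $f$ lies in a large enough Sobolev-Laguerre ball of index $s$, has a bounded moment of order $K$ and satisfies $\mathbb P(X\le x)\lesssim x^\alpha$ with $\alpha>K+1$. With $b=\max(s,2\alpha-1)$, we prove that the minimax quadratic risk has exact order $n^{-1+(2K+1)/b}$ for $k$ and $n^{-1+(2K+1)/\min(b,\,2s+2K+1)}$ for $f$. Hence ignoring $k$ leaves the rate for $f$ unchanged if and only if $\alpha\ge s+K+1$. Data-driven estimators reach these rates in probability, up to a power of $\log\log n$ in the term due to $k$. This loss cannot be avoided when $b$ ranges over an interval.

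**Keywords.** Adaptive estimation. Identifiability. Lower bounds. Multiplicative censoring. Unknown noise.

**MSC 2020.** 62G07, 62C20.

## 1. Introduction

Suppose that the data are
$$Y_i=X_iU_i,\qquad i=1,\dots,2n. \tag{1}$$
The $X_i$ are i.i.d. and positive, with density $f$ and distribution function $F$. The $U_i$ are i.i.d., independent of the $X_i$, with density $k(1-u)^{k-1}$ on $[0,1]$. We call $k\ge1$ the *order* of the censoring. The sample size is written $2n$ because the sample will be split.

The case $k=1$ is the multiplicative censoring model of Vardi (1989). For general $k$, the law of $Y_i$ is $k$-monotone in the sense of Williamson (1956). Belomestny, Comte and Genon-Catalot (2016; see also the correction of 2017) estimate $f$ by Laguerre projection when $k$ is a known integer. Comte and Genon-Catalot (2018) show that moment conditions reduce the variance of Laguerre estimators. Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021) use the Mellin transform for general known noise. Unknown multiplicative noise has been treated with an additional sample of the noise, see Johannes and Siebel (2026) and the references there. For a $k$-monotone law with unknown integer $k$, Wang and Ghosal (2023) estimate the observed density adaptively. Giguelay and Huet (2018) and Balabdaoui and Di Noia (2024) select the integer order of a discrete law by testing.

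The closest results on a noise parameter estimated from one sample concern additive noise. Butucea and Matias (2005) and Butucea et al. (2008) assume that the signal is rougher than the noise, and obtain logarithmic rates. Schwarz and Van Bellegem (2010) prove consistency for Gaussian noise of unknown variance when the signal avoids a set of positive measure. Delaigle and Hall (2016) exploit the symmetry of the noise.

In this paper we ask whether $k$ has to be known in (1), and what it costs not to know it. We have found no earlier treatment of this question. The obstacle is that the models are nested: a law of order $k$ also has every smaller order. However, transferring part of the noise to $X$ forces $F(x)\gtrsim x^{k+1}$ near zero, where $k$ is the reduced order. In the spirit of Schwarz and Van Bellegem, we detect this trace where the signal has little mass.

For $k\in[1,K]$, $F(x)\lesssim x^\alpha$ with $\alpha>K+1$, Sobolev-Laguerre regularity $s$ and a bounded moment of order $K$, the minimax quadratic risks are as follows.

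| Zone | Risk for $k$ | Risk for $f$ |
|---|---|---|
| $\alpha\le (s+1)/2$ | $n^{-(s-2K-1)/s}$ | $n^{-(s-2K-1)/s}$ |
| $(s+1)/2\le\alpha\le s+K+1$ | $n^{-2(\alpha-K-1)/(2\alpha-1)}$ | $n^{-2(\alpha-K-1)/(2\alpha-1)}$ |
| $\alpha\ge s+K+1$ | $n^{-2(\alpha-K-1)/(2\alpha-1)}$ | $n^{-2s/(2s+2K+1)}$ |

All rates are polynomial, and the upper and lower bounds match without logarithmic factors. The last entry is the minimax rate on the same class when $k=K$ is known. In the first zone, more regularity of $f$ makes the noise easier to estimate, whereas the approach of Butucea and Matias needs a rough signal.

Section 2 treats identifiability and constructs the estimators. Section 3 gives the rates and the lower bounds. Section 4 contains extensions, including identifiability for any finite product of beta variables. Proofs are in Section 5.

## 2. Estimators of the order and of the density

### 2.1. Laguerre basis and parameter set

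Let $\|\cdot\|$ be the norm of $\mathbb L^2(\mathbb R^+)$ and $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, the orthonormal Laguerre basis. Write $a_j(u)=\langle u,\varphi_j\rangle$, let $S_m$ be the span of $\varphi_0,\dots,\varphi_{m-1}$, and let $f_m$ be the projection of $f$ on $S_m$. The Sobolev-Laguerre norm is
$$\|u\|_s^2=\sum_{j\ge0}(j+1)^sa_j^2(u).$$

Fix $K>1$. For $s,\alpha>0$ and $D\ge1$, let $\Theta=\Theta(s,\alpha,D)$ be the set of pairs $(k,f)$, with $f$ a density, such that
$$1\le k\le K,\qquad \|f\|_s^2\le D,\qquad F(x)\le Dx^\alpha\ \ (x>0),\qquad \mathbb EX^K\le D .$$
For instance, the third condition holds, with a suitable $D$, for a gamma law of shape $\alpha$, and for a lognormal law with any $\alpha$. Unless otherwise stated we assume $\alpha>K+1$, so that
$$b:=\max(s,2\alpha-1)>2K+1 .$$
Constants $c,C>0$, and the meaning of "$n$ large", depend only on $(K,s,\alpha,D)$.

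We denote by $G$ and $g$ the distribution function and the density of $Y$, and by $G_n$ the empirical distribution function of $Y_1,\dots,Y_n$.

### 2.2. Identifiability and inversion formulas

Let $B_{r,\kappa}$ denote a $\beta(r,\kappa)$ variable. Factors in a product are always independent. For $\Re w<1$,
$$\mathbb EB_{1,\kappa}^{-w}=\frac1{P_\kappa(w)},\qquad P_\kappa(w)=\frac{\Gamma(\kappa+1-w)}{\Gamma(\kappa+1)\Gamma(1-w)} .$$
We use the classical identity
$$B_{1,\kappa}\overset d=B_{1,k}\,B_{k+1,\kappa-k},\qquad \kappa>k. \tag{2}$$
Let $\mathcal G_\kappa$ be the set of distribution functions of $X'B_{1,\kappa}$, where $X'>0$ is arbitrary. By (2), these sets decrease with $\kappa$.

**Proposition 2.1.** *If $\liminf_{x\to0}x^{-k-1}F(x)=0$, then $k=\max\{\kappa:G\in\mathcal G_\kappa\}$. The map $(k,F)\mapsto G$ is injective on the pairs satisfying this condition. It is not injective on the pairs satisfying $F(x)=O(x^{k+1})$.*

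Next we extend the inversion formula of Belomestny et al. (2016, Proposition 2.2) to real orders. Put $\vartheta=x\,d/dx$ and $u^*(w)=\int_0^\infty x^{w-1}u(x)dx$, so that $(\vartheta u)^*=-wu^*$. A *test function* is a smooth $u$ on $(0,\infty)$ such that every $\vartheta^pu$ is bounded and decreases faster than any power at infinity. For an integer $p>\kappa$, define
$$T_pu(y)=\frac{(y^pu(y))^{(p)}}{p!},\qquad T_\kappa u(y)=\mathbb E\big[(T_pu)(yB_{\kappa+1,p-\kappa})\big]. \tag{3}$$
Since $T_p=P_p(-\vartheta)$, Mellin inversion and (2) give
$$T_\kappa u(y)=\frac1{2\pi i}\int_{\Re w=\sigma}y^{-w}P_\kappa(w)u^*(w)\,dw,\qquad 0<\sigma<\kappa+1. \tag{4}$$
Thus $T_\kappa$ does not depend on $p$. Taking $\sigma=1/2$ shows that $\mathbb ET_\kappa u(xB_{1,\kappa})=u(x)$. As $T_\kappa u$ is bounded by (3), every $X'>0$ satisfies
$$\mathbb E\,T_\kappa u(X'B_{1,\kappa})=\mathbb E\,u(X'). \tag{5}$$

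### 2.3. Estimators of the order and risk bound

The first step follows the one-sided approach of Donoho (1988). Let $d(H,H')=\sup_y|\sqrt{H(y)}-\sqrt{H'(y)}|$ and
$$\bar k(\delta)=\sup\Big\{\kappa\ge1:\ \inf_{H\in\mathcal G_\kappa}d(G_n,H)\le\delta\Big\},\qquad\sup\emptyset=1 .$$

**Proposition 2.2.** *There is $\delta_0>0$ such that, for $(k,f)\in\Theta$ and $\delta\le\delta_0$, on the event $\{d(G_n,G)\le\delta\}$,*
$$0\le\bar k(\delta)-k\le C\delta^{2(\alpha-k-1)/(2\alpha-1)} .$$

This estimator does not exploit the regularity of $f$, and we use it only to localize $k$. With $\bar k=\bar k(n^{-1/8})$, set
$$J_n=[\bar k-1/\log n,\ \bar k]\cap[1,K],$$
and $J_n=\{K\}$ if this set is empty.

For the second step, let $\ell=\lfloor K\rfloor+2$ and define two real kernels by
$$\psi_0^*(w)=e^{w^2},\qquad\psi_1^*(w)=\frac{e^{w^2}}{\Gamma(\ell-w)} .$$
These transforms are entire and decrease rapidly in vertical strips. Hence the kernels and their derivatives vanish faster than any power at $0$ and at $\infty$. The kernel $\psi_0(x)=(4\pi)^{-1/2}e^{-(\log x)^2/4}$ is positive and serves in the proof of Proposition 2.2. The kernel $\psi_1$ is orthogonal to the integer powers $x^j$ with $j>K$, but to no real power $x^k$ with $k\le K$. It therefore removes the Taylor expansion of $f$ at zero and keeps the trace left by a wrong order.

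Define
$$\widehat\Psi_h(\kappa)=\frac1n\sum_{i=1}^n(T_\kappa\psi_1)(Y_i/h),\qquad \hat k_h\in\arg\min_{\kappa\in J_n}|\widehat\Psi_h(\kappa)| .$$

**Proposition 2.3.** *There is $\eta>0$ such that, for $n$ large, $(k,f)\in\Theta$ and $1/n\le h\le\eta$,*
$$\mathbb E(\hat k_h-k)^2\le C\Big(h^{b-2k-1}+\frac1{nh^{2k+1}}\Big).$$

### 2.4. Projection estimator and risk bound

For a working order $\kappa\in[1,K]$, the second half of the sample gives
$$\hat f_{m,\kappa}=\sum_{j=0}^{m-1}\Big(\frac1n\sum_{i=n+1}^{2n}T_\kappa\varphi_j(Y_i)\Big)\varphi_j .$$
When $\kappa=k$ is an integer, this is the estimator of Belomestny et al. (2016).

**Proposition 2.4.** *For $(k,f)\in\Theta$, $m\ge1$ and $\kappa\in[1,K]$ with $|\kappa-k|\le s/4$,*
$$\mathbb E\|\hat f_{m,\kappa}-f\|^2\le C\Big(m^{-s}+\frac{m^{\kappa+1/2}}n+(\kappa-k)^2\Big).$$

Although the problem is ill-posed, the error on the order is not multiplied by any function of $m$.

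### 2.5. Adaptive estimation

We select $h$ by intersecting confidence sets, as in Goldenshluger and Nemirovski (1997). Let $\delta_n=2\sqrt{\log\log n/n}$ and let $\mathcal H_n$ be the set of powers of $2$ in $[1/n,1]$. Put
$$\tau_h(\kappa)=\delta_n\sqrt h+\delta_n\int_0^\infty\big(2\sqrt{G_n(hy)}+\delta_n\big)\,|(T_\kappa\psi_1)'(y)|\,dy,$$
$$I_h=\big\{\kappa\in J_n:\ |\widehat\Psi_{h'}(\kappa)|\le\tau_{h'}(\kappa)\ \text{ for all }h'\in\mathcal H_n,\ h'\le h\big\}.$$
Let $\tilde k=\min I_h$ for the largest $h\in\mathcal H_n$ with $I_h\neq\emptyset$, and $\tilde k=K$ if there is no such $h$.

We select $m$ by the method of Lepski (1990). Let $\mathcal M_n$ be the set of powers of $2$ in $[1,n]$, and
$$V_m=\frac{m^{\tilde k+1/2}}n+\frac1{n^2}\sum_{i=n+1}^{2n}\sum_{j<m}(T_{\tilde k}\varphi_j)^2(Y_i),$$
$$\tilde m=\min\big\{m\in\mathcal M_n:\ \|\hat f_{m',\tilde k}-\hat f_{m,\tilde k}\|^2\le6V_{m'}\ \text{ for all }m'\in\mathcal M_n,\ m'\ge m\big\}.$$
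Set $\tilde f=\hat f_{\tilde m,\tilde k}$. Neither $\tilde k$ nor $\tilde f$ depends on $(s,\alpha,D)$.

**Theorem 2.1.** *Let $s>0$, $\alpha>K+1$, $D\ge1$ and $\rho_n(b,k)=(\log\log n/n)^{1-(2k+1)/b}$. There is $C$ such that, for all $t>0$,*
$$\lim_{n\to\infty}\sup_\Theta\mathbb P\big((\tilde k-k)^2>C\rho_n(b,k)\big)=0,$$
$$\limsup_{n\to\infty}\sup_\Theta\mathbb P\Big(\|\tilde f-f\|^2>t\big[\rho_n(b,k)+n^{-2s/(2s+2k+1)}\big]\Big)\le\frac Ct .$$

## 3. Rates of convergence on Sobolev-Laguerre balls

### 3.1. Upper rates

**Theorem 3.1.** *Let $s>0$, $\alpha>K+1$ and $D\ge1$. Take $\hat k=\hat k_h$ with $h=n^{-1/b}$, and $\hat f=\hat f_{m,\hat k}$ with $m=\lfloor n^{2/(2s+2\hat k+1)}\rfloor$. For $n$ large and all $(k,f)\in\Theta$,*
$$\mathbb E(\hat k-k)^2\le Cn^{-1+(2k+1)/b},\qquad \mathbb E\|\hat f-f\|^2\le Cn^{-1+(2k+1)/\min(b,\,2s+2k+1)} .$$
*If $k$ is an integer, replacing $\hat k$ by $\lfloor\min(\bar k,K)\rfloor$ gives $\mathbb E\|\hat f-f\|^2\le Cn^{-2s/(2s+2k+1)}$.*

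Thus, on $\Theta$, an unknown order has no effect on the rate if it is known to be an integer.

### 3.2. Lower bounds

**Theorem 3.2.** *Let $s>0$, $\alpha>K+1$ and $D\ge D_0(K,s,\alpha)$. For $n$ large, all estimators $\check k,\check f$ satisfy*
$$\sup_\Theta\mathbb P\big((\check k-k)^2\ge cn^{-1+(2K+1)/b}\big)\ge c,$$
$$\sup_\Theta\mathbb P\big(\|\check f-f\|^2\ge cn^{-1+(2K+1)/\min(b,\,2s+2K+1)}\big)\ge c .$$
*On the subset of $\Theta$ where $k=K$, the second bound holds with the rate $n^{-2s/(2s+2K+1)}$.*

Theorems 3.1 and 3.2 give the table of the introduction. The last assertion and Proposition 2.4 give the minimax rate for known order. The next result shows that the iterated logarithm in Theorem 2.1 is necessary.

**Theorem 3.3.** *Let $\mathcal E$ be a set of pairs $(s,\alpha)$, with $s>0$ and $\alpha>K+1$, on which $b$ takes every value of an interval $[b_-,b_+]$, $b_-<b_+$. There are $c,D_0>0$, depending on $(K,b_-,b_+)$, such that for $D\ge D_0$, $n$ large and any estimator $\check k$,*
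$$\sup_{(s,\alpha)\in\mathcal E}\ \sup_{\Theta(s,\alpha,D)}\mathbb P\big((\check k-k)^2\ge c\,\rho_n(b,K)\big)\ge\frac12 .$$
*The same holds for any estimator $\check f$, with $\|\check f-f\|^2$ in place of $(\check k-k)^2$.*

## 4. Extensions and concluding remarks

The exponents above tend to zero as $b$ decreases to $2K+1$. If $b<2K+1$ and $D$ is large, the model is not identifiable on $\Theta$ (Remark 5.1). We do not treat the remaining case $\alpha\le K+1$, $b\ge2K+1$. Regularity alone cannot replace the condition at zero: the pairs
$$\big(k,\ e^{-x}\big)\qquad\text{and}\qquad\Big(k+1,\ \frac{k+x}{k+1}e^{-x}\Big)$$
both give $\mathbb EY^{-w}=\Gamma(1-w)/P_k(w)$, and both densities belong to $S_2$.

Belomestny et al. (2016) also mention $\beta(r,k)$ noise and products of uniform variables. If $X$ has all negative moments, it is not necessary to know which of these models holds.

**Proposition 4.1.** *Let $U$ and $U'$ be finite products of independent beta variables, with arbitrary parameters and numbers of factors. Let $X,X'>0$ have finite negative moments of all orders. If $XU\overset d=X'U'$, then $X\overset d=X'$ and $U\overset d=U'$.*

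Rates in this larger model remain to be found. Our procedures were designed for the asymptotic analysis, and we have not studied their numerical performance.

## 5. Proofs

### 5.1. Proofs of Propositions 2.1 and 4.1

The characteristic function of $\log B_{1,k}$ has no zero, so the factor $B_{1,k}$ can be cancelled in an identity in law. In particular, $k$ and $G$ determine $F$.

Suppose that $G\in\mathcal G_\kappa$ with $\kappa>k$. By (2) and cancellation, $X\overset d=X'B_{k+1,\kappa-k}$. Choose $M$ with $\mathbb P(X'\le M)>0$. For small $x$ and some $c'>0$,
$$F(x)\ge\mathbb P(X'\le M)\,\mathbb P(B_{k+1,\kappa-k}\le x/M)\ge c'x^{k+1}.$$
This proves the first two assertions of Proposition 2.1. For the third, take $X'\ge1$ and $X=X'B_{k+1,\kappa-k}$. Then $F(x)=O(x^{k+1})$ and $XB_{1,k}\overset d=X'B_{1,\kappa}$. □

For Proposition 4.1, write $M_U(w)=\mathbb EU^{-w}=c_U\prod_{t>0}\Gamma(t-w)^{\nu(t)}$, where $\nu$ is integer-valued with finite support. Define $\nu'$ likewise. By analytic continuation,
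$$M_U(w)/M_{U'}(w)=\mathbb E(X')^{-w}/\mathbb EX^{-w},\qquad\Re w>0 .$$
The right side is finite and positive for real $w>0$. If $\nu\ne\nu'$, the left side has a zero or a pole at the smallest $t$ with $\nu(t)\neq\nu'(t)$. Hence $\nu=\nu'$. Since $M_U(0)=M_{U'}(0)=1$, both sides equal $1$, which gives the result. □

### 5.2. Three lemmas on the estimating function

Let $(k,f)\in\Theta$, $\mu(w)=\mathbb EX^{-w}$ and $\gamma=\frac12\min(1,\alpha-K-1)$. The function $\mu$ is holomorphic on $0<\Re w<\alpha$, and $|\mu|\le C$ on $0<\Re w\le K+1+\gamma$. By Jensen's inequality, $\mu\ge c$ at the real points of this strip. Moreover $g\le k\mu(1)\le C$, so that $G(y)\le Cy$.

Put
$$Q_\kappa(w)=\frac{P_\kappa(w)}{P_k(w)}=\frac{\Gamma(k+1)\Gamma(\kappa+1-w)}{\Gamma(\kappa+1)\Gamma(k+1-w)} .$$
For a test function $u$, (4) and Fubini's theorem give
$$\mathbb E(T_\kappa u)(Y/h)-\mathbb Eu(X/h)=\frac1{2\pi i}\int_{\Re w=1/2}h^wu^*(w)\mu(w)\big(Q_\kappa(w)-1\big)dw. \tag{6}$$

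Let $\kappa\in[1,K+1]$ and $t=\Im w$. By Stirling's formula, $P_\kappa$ and $Q_\kappa$ grow at most polynomially in vertical strips, and $|P_\kappa(w)|\asymp|w|^\kappa$ on $\Re w=1/2$. Differentiating in $\kappa$ and using $Q_k=1$, we also get
$$|Q_\kappa(w)-1|\le C|\kappa-k|\,(1+|t|)^{|\kappa-k|}\log(2+|t|). \tag{7}$$
This holds on $\Re w=1/2$, and on $\Re w=k+1+\gamma$ if $|\kappa-k|\le\gamma/2$. In both cases $\kappa'+1-w$ stays away from the poles of $\Gamma$ for all $\kappa'$ between $k$ and $\kappa$.

For $\psi\in\{\psi_0,\psi_1\}$, write $\Psi_h(\kappa)=\mathbb E(T_\kappa\psi)(Y/h)$. By (5), $\Psi_h(k)=\mathbb E\psi(X/h)$.

**Lemma 5.1.** *There is $\eta\in(0,1)$ such that, for both kernels, $0<h\le\eta$, $\kappa\ge1$ and $0<|\kappa-k|\le\eta$,*
$$\frac{\Psi_h(\kappa)-\Psi_h(k)}{k-\kappa}\ge c\,h^{\kappa+1}.$$

*Proof.* Take $\eta\le\gamma/2$ with $K+1+\eta<\ell$. In (6), move the line of integration to $\Re w=k+1+\gamma$. The only pole crossed is $w=\kappa+1$, where $\Gamma(\kappa+1-w)$ has residue $-1$. Since $1/\Gamma(k-\kappa)=(k-\kappa)/\Gamma(1+k-\kappa)$, this pole contributes
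$$(k-\kappa)\,h^{\kappa+1}\,\frac{\psi^*(\kappa+1)\,\mu(\kappa+1)\,\Gamma(k+1)}{\Gamma(\kappa+1)\,\Gamma(1+k-\kappa)} .$$
The fraction is bounded below by a positive constant, because $\psi^*>0$ on $[2,K+1+\eta]$. By (7), the modulus of the remaining integral is at most
$$C|\kappa-k|h^{k+1+\gamma}\le C|\kappa-k|h^{\kappa+1+\gamma/2}.$$
It suffices to decrease $\eta$. □

**Lemma 5.2.** *For $0<h\le1$, $\ |\mathbb E\psi_0(X/h)|\le Ch^\alpha$ and $|\mathbb E\psi_1(X/h)|\le C_1h^{(b+1)/2}$.*

*Proof.* If $\zeta$ is a finite combination of dilates of $\psi_0$ or $\psi_1$, then
$$|\mathbb E\zeta(X/h)|=\Big|\int\zeta'(x)F(hx)dx\Big|\le C_\zeta h^\alpha. \tag{8}$$
It remains to treat $\psi_1$ when $\sigma:=(s+1)/2>\alpha$.

The operator $\Delta_i\zeta=\zeta-2^i\zeta(2\,\cdot)$ multiplies $\zeta^*(w)$ by $1-2^{i-w}$. So the Mellin transform of $\zeta_0=\Delta_1\cdots\Delta_{\ell-1}\psi_1$ vanishes at every positive integer. In other words, $\zeta_0$ is orthogonal to all polynomials.

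From $|\varphi_j|\le\sqrt2$ and $\varphi_j'=-\varphi_j-2\sum_{i<j}\varphi_i$, we get $|\varphi_j^{(p)}|\le\sqrt2(2j+1)^p$. Taylor's formula at $0$ then gives $|a_j(\zeta_0(\cdot/h))|\le C_ph^{p+1}(j+1)^p$. With $2p\ge s$,
$$\sum_j\frac{a_j^2(\zeta_0(\cdot/h))}{(j+1)^s}\le Ch^{2p+2}\sum_{j+1\le1/h}(j+1)^{2p-s}+h^s\|\zeta_0(\cdot/h)\|^2\le Ch^{s+1}.$$
By the Cauchy-Schwarz inequality, $|\mathbb E\zeta_0(X/h)|\le Ch^\sigma$.

We now remove the operators $\Delta_i$ one at a time. Let $A(h)=\mathbb E\zeta(X/h)$ and suppose that
$$|\mathbb E\Delta_i\zeta(X/h)|=|A(h)-2^iA(h/2)|\le Ch^\sigma\qquad(h\le1).$$
We have $i\le\ell-1\le K+1<\alpha<\sigma$. By (8), $2^{iq}A(2^{-q}h)\to0$ as $q\to\infty$. Telescoping gives $|A(h)|\le Ch^\sigma\sum_{q\ge0}2^{q(i-\sigma)}\le C'h^\sigma$. After $\ell-1$ steps we reach $\psi_1$. □

**Lemma 5.3.** *For both kernels and $\kappa\in[1,K+1]$, we have $|(T_\kappa\psi)'(y)|\le C\min(1,y^{-2})$. If $H$ is a distribution function on $(0,\infty)$ with $d(H,G)\le3\delta$, then*
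$$\Big|\int(T_\kappa\psi)(y/h)\,dH(y)-\Psi_h(\kappa)\Big|\le C(\delta\sqrt h+\delta^2).$$
*For $\psi=\psi_1$, the variable $Z_h=\sup_{1\le\kappa\le K}|\widehat\Psi_h(\kappa)-\Psi_h(\kappa)|$ satisfies $\mathbb EZ_h^2\le Ch/n$.*

*Proof.* As $\psi^*$ is entire, (4) holds for every $\sigma<2$. Differentiating it with $\sigma=\pm1$ gives the first bound. Integration by parts yields
$$\Big|\int(T_\kappa\psi)(y/h)\,d(H-G)(y)\Big|\le\int_0^\infty|H-G|(hy)\,|(T_\kappa\psi)'(y)|\,dy. \tag{9}$$
The second bound follows from $|H-G|\le3\delta(2\sqrt G+3\delta)$ and $G(hy)\le Chy$. For the third, take $H=G_n$ in (9), and use Minkowski's inequality with $\mathbb E(G_n-G)^2(hy)\le Chy/n$. □

### 5.3. Proofs of Propositions 2.2 and 2.3

On the event $\{d(G_n,G)\le\delta\}$, we have $\bar k(\delta)\ge k$ because $G\in\mathcal G_k$. Let $h=\delta^{2/(2\alpha-1)}$, so that $\delta^2\le\delta\sqrt h=h^\alpha$. Put $\epsilon=Ah^{\alpha-k-1}$ and $\kappa=k+\epsilon$, with $A$ a constant to be chosen.

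If $\bar k(\delta)>\kappa$, there is $H\in\mathcal G_\kappa$ with $d(H,G)\le3\delta$. Use (5), the positivity of $\psi_0$, and Lemmas 5.1 to 5.3 with $\psi=\psi_0$. For small $\delta$,
$$0\le\int(T_\kappa\psi_0)(y/h)\,dH(y)\le Ch^\alpha-c\,\epsilon h^{\kappa+1}=h^\alpha(C-cAh^\epsilon).$$
Take $A=3C/c$. Since $\alpha-k-1\ge\alpha-K-1>0$, we have $h^\epsilon\to1$ as $\delta\to0$, uniformly in $k$. The right side is then negative, a contradiction. This proves Proposition 2.2. □

From now on $\psi=\psi_1$. Let $\Omega_n=\{d(G_n,G)\le n^{-1/8}\}$. Since $d^2(G_n,G)\le\|G_n-G\|_\infty$, the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\Omega_n^c)\le2e^{-2\sqrt n}$.

On $\Omega_n$, for $n$ large, Proposition 2.2 shows that $k\in J_n$. Hence $h^{\kappa-k}\ge e^{-1}$ for $\kappa\in J_n$ and $1/n\le h\le\eta$. For these $\kappa$ and $h$, Lemma 5.1 gives
$$|\kappa-k|\le Ch^{-k-1}|\Psi_h(\kappa)-\Psi_h(k)|. \tag{10}$$
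As $|\widehat\Psi_h(\hat k_h)|\le|\widehat\Psi_h(k)|$, we have $|\Psi_h(\hat k_h)-\Psi_h(k)|\le2|\Psi_h(k)|+2Z_h$. Therefore
$$\mathbb E(\hat k_h-k)^2\le Ch^{-2k-2}\big(h^{b+1}+h/n\big)+2K^2e^{-2\sqrt n},$$
which proves Proposition 2.3. □

### 5.4. Proofs of Proposition 2.4 and Theorem 3.1

Write $f_{m,\kappa}=\mathbb E\hat f_{m,\kappa}$ and $\xi_m(y)=(T_\kappa\varphi_j(y))_{j<m}$. We use formula (20) of Belomestny et al. (2016):
$$\vartheta\varphi_j=-\tfrac j2\varphi_{j-1}-\tfrac12\varphi_j+\tfrac{j+1}2\varphi_{j+1}.$$
For finite Laguerre sums, it implies
$$\|\vartheta^pu\|\le C_p\|u\|_{2p}. \tag{11}$$
We also use Plancherel's identity $\|u\|^2=(2\pi)^{-1}\int|u^*(\frac12+it)|^2dt$. Fix a smooth cutoff $\omega$, with $0\le\omega\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Lemma 5.4.** *If $\kappa\in[1,K]$ and $|\kappa-k|\le s/4$, then $\|f_{m,\kappa}-f\|^2\le C_2\big(m^{-s}+(\kappa-k)^2\big)$.*

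*Proof.* On the line $w=\frac12+it$, we have $\int|w|^s|f^*(w)|^2dt\le C\|f\|_s^2$. For $s=0,2,4,\dots$ this follows from (11) and density. For other $s$ it follows by interpolation between weighted $\mathbb L^2$ spaces.

On the same line, $|\mu(w)|=|f^*(w)|$, and (7) gives $|Q_\kappa(w)-1|\le C|\kappa-k||w|^{s/2}$. For $u\in S_m$ and $h=1$, the left side of (6) equals $\langle f_{m,\kappa}-f_m,u\rangle$. The Cauchy-Schwarz inequality yields $\|f_{m,\kappa}-f_m\|\le C|\kappa-k|$. Finally, $\|f-f_m\|^2\le Dm^{-s}$. □

**Lemma 5.5.** *For $\kappa\in[1,K]$,*
$$\sup_{|v|=1}\mathbb E\langle v,\xi_m(Y)\rangle^2\le Cm^\kappa,\qquad\mathbb E|\xi_m(Y)|^2\le Cm^{\kappa+1/2}.$$

*Proof.* Let $u\in S_m$ with $\|u\|=1$, and denote by $\|\cdot\|_{(y)}$ the norm of $\mathbb L^2(0,y)$.

*Step 1.* For every integer $p\ge0$,
$$\|\vartheta^pu\|_{(y)}\le C_p(1+my)^{p/2}. \tag{12}$$
For $y\ge m$ this follows from (11). For $y\le m$, write $\partial=d/dx$. The orthogonality of the polynomials $L^{(i)}_{j-i}$ gives
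$$\|x^{i/2}(\partial+1)^iu\|^2=2^i\sum_jj(j-1)\cdots(j-i+1)a_j^2(u)\le(2m)^i .$$
Expanding $\partial^q=((\partial+1)-1)^q$, we get
$$\|x^q\partial^qu\|_{(y)}\le C\sum_{i\le q}y^{q-i/2}m^{i/2}\le C(my)^{q/2}.$$
Since $\vartheta^p$ is a combination of the $x^q\partial^q$ with $q\le p$, (12) follows.

*Step 2.* Let $z=T_\kappa u$ and $u_y=u\,\omega(\cdot/y)$. By (3), $z=T_\kappa u_y$ on $(0,y)$. By (12) and the Leibniz formula, $\|\vartheta^pu_y\|\le C(1+my)^{p/2}$. Take $p\ge K+1$. Plancherel's identity, $|P_\kappa(w)|\asymp|w|^\kappa$ and Hölder's inequality give, for $i=0,1$,
$$\|\vartheta^iz\|_{(y)}\le C\|u_y\|^{1-(\kappa+i)/p}\|\vartheta^pu_y\|^{(\kappa+i)/p}\le C(1+my)^{(\kappa+i)/2}. \tag{13}$$

*Step 3.* By (2), $Y\overset d=X'B_{1,1}$, where $X'=XB_{2,k-1}$, or $X'=X$ if $k=1$. We have $X'\le X$ and $\mathbb E(1/X')=k\mu(1)$. Hence
$$\mathbb Ez^2(Y)=\mathbb E\big[\|z\|_{(X')}^2/X'\big]\le C\,\mathbb E\big[(1+mX')^\kappa/X'\big]\le Cm^\kappa .$$
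This is the first bound.

Next, $yz^2(y)=\int_0^y(z^2+2z\,\vartheta z)\le C(1+my)^{\kappa+1/2}$ by (13). Taking the supremum over $u$ gives
$$|\xi_m(y)|^2\le Cm^{\kappa+1/2}y^{\kappa-1/2}\qquad(y\ge1/m).$$
Applying (13) to each $\varphi_j$ gives $\int_0^{1/m}|\xi_m|^2g\le Cm$. Since $\kappa\geq1$ and $\mathbb EY^{\kappa-1/2}\le C$, the second bound follows. □

Proposition 2.4 is now a consequence of
$$\mathbb E\|\hat f_{m,\kappa}-f\|^2\le\|f_{m,\kappa}-f\|^2+n^{-1}\mathbb E|\xi_m(Y)|^2 .$$

In Theorem 3.1, the bound for $\hat k$ follows from Proposition 2.3. For $\hat f$, condition on the first half of the sample. On $\Omega_n$ we have $|\hat k-k|\le1/\log n$, so by Proposition 2.4 the conditional risk is at most
$$C\big(n^{-2s/(2s+2k+1)}+(\hat k-k)^2\big).$$
On $\Omega_n^c$ it is at most $Cn^{K+1/2}$ by Lemma 5.5, and this event contributes $O(1/n)$. If $k$ is an integer, then $\lfloor\min(\bar k,K)\rfloor=k$ on $\Omega_n$ for $n$ large, and the same argument applies. □

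### 5.5. Proof of Theorem 2.1

Eicker (1979) and Jaeschke (1979) proved that, for continuous $G$, the distribution-free variable
$$\sqrt{\frac n{2\log\log n}}\ \sup_{0<G(y)<1}\frac{|G_n(y)-G(y)|}{\sqrt{G(y)(1-G(y))}}$$
tends to $1$ in probability. Since $|\sqrt{G_n}-\sqrt G|\le|G_n-G|/\sqrt G$, the probability of $\Omega_n'=\{d(G_n,G)\le\delta_n\}$ tends to one, uniformly on $\Theta$. For $n$ large, $\Omega_n'\subset\Omega_n$. We work on $\Omega_n'$.

*The order.* We have $|G_n-G|\le\delta_n(2\sqrt{G_n}+\delta_n)$ and $\sqrt{G_n}\le\sqrt G+\delta_n$. By (9) and Lemma 5.3,
$$|\widehat\Psi_h(\kappa)-\Psi_h(\kappa)|\le\tau_h(\kappa)-\delta_n\sqrt h,\qquad\tau_h(\kappa)\le C(\delta_n\sqrt h+\delta_n^2).$$
Let $h_*$ be the largest element of $\mathcal H_n$ with $C_1h_*^{b/2}\le\delta_n$. Then $h_*\asymp\delta_n^{2/b}$, and $\delta_n^2\le h_*\le\eta$ for $n$ large.

By Lemma 5.2, $|\Psi_h(k)|\le\delta_n\sqrt h$ for $h\le h_*$, so $k\in I_{h_*}$. The sets $I_h$ decrease with $h$, hence $\tilde k\in I_{h_*}$. It follows that $|\Psi_{h_*}(\tilde k)-\Psi_{h_*}(k)|\le C\delta_n\sqrt{h_*}$. By (10),
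$$(\tilde k-k)^2\le C\delta_n^2h_*^{-2k-1}\le C\rho_n(b,k).$$

*The density.* Condition on the first half of the sample and write $\kappa=\tilde k$. Let $m_*$ be the smallest power of $2$, $m_*\geq1$, such that
$$m_*^{\kappa+1/2}/n\ge4C_2\big(m_*^{-s}+(\kappa-k)^2\big).$$
Then $cn^{2/(2s+2\kappa+1)}\le m_*\le Cn^{2/3}$, so $m_*\in\mathcal M_n$ for $n$ large. By Lemma 5.5, the minimality of $m_*$ and $|\kappa-k|\le1/\log n$,
$$\mathbb EV_{m_*}\le Cm_*^{\kappa+1/2}/n\le C\big(n^{-2s/(2s+2k+1)}+\rho_n(b,k)\big). \tag{14}$$

For $n<i\le2n$, let $e_i=\xi_m(Y_i)-\mathbb E\xi_m(Y)$. Denote by $\bar e$ their average and by $\Sigma$ their covariance matrix, and put $W_m=n^{-2}\sum_{i\ne i'}\langle e_i,e_{i'}\rangle$. Since $\sum|e_i|^2\le\sum|\xi_m(Y_i)|^2+n|\bar e|^2$,
$$(1-1/n)\,|\bar e|^2\le n^{-2}\sum_i|\xi_m(Y_i)|^2+W_m .$$
By Lemma 5.5,
$$\mathbb EW_m^2\le2n^{-2}\,\mathrm{Tr}(\Sigma^2)\le2n^{-2}\lambda_{\max}(\Sigma)\,\mathrm{Tr}(\Sigma)\le Cm^{2\kappa+1/2}/n^2 .$$
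Thus $\mathbb P(W_m>m^{\kappa+1/2}/n)\le Cm^{-1/2}$. Summing over powers of $2$, with probability at least $1-Cm_*^{-1/2}$,
$$\|\hat f_{m,\kappa}-f_{m,\kappa}\|^2=|\bar e|^2\le2V_m\qquad\text{for all }m\in\mathcal M_n,\ m\ge m_* .$$

For these $m$, Lemma 5.4 gives $\|f_{m,\kappa}-f\|\le\frac12\sqrt{V_{m_*}}$. The spaces $S_m$ are nested and $V_m$ increases, so on the last event
$$\|\hat f_{m,\kappa}-\hat f_{m_*,\kappa}\|\le\|\hat f_{m,\kappa}-f_{m,\kappa}\|+\|f_{m,\kappa}-f_{m_*,\kappa}\|\le(\sqrt2+1)\sqrt{V_m}\le\sqrt{6V_m}.$$
Hence $\tilde m\le m_*$, and $\|\tilde f-f\|\le(\sqrt6+\sqrt2+\frac12)\sqrt{V_{m_*}}$. Markov's inequality and (14) complete the proof. □

### 5.6. Proofs of Theorems 3.2 and 3.3

We use three standard facts (Tsybakov, 2009, Chapter 2).

- The Kullback divergence between two samples of size $2n$ is at most $2n$ times the $\chi^2$ divergence for one observation.
- If the Kullback divergence between two laws is bounded, the maximal error probability of any test between them is bounded below by a positive constant.
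- (Fano's inequality.) If $M\ge16$ laws have Kullback divergence at most $\frac14\log M$ from a common law, any test between them has maximal error probability at least $1/2$.

The operator $\mathcal Au=\frac12\big(-(xu')'+(x+1)u\big)$ satisfies $\mathcal A\varphi_j=(j+1)\varphi_j$. For $u\in C_c^\infty(0,\infty)$ and $2p\ge s$, integration by parts and Hölder's inequality give
$$\|u\|_s\le\|u\|^{1-s/(2p)}\|\mathcal A^pu\|^{s/(2p)}. \tag{15}$$

Fix a smooth density $f_0$ that is positive on $(1,2)$ and zero elsewhere. Let $g_0$ be the density of $Y$ under $(K,f_0)$. It is bounded below on $(0,7/4]$. The main construction transfers a small part of the noise to $X$, and then erases the resulting trace near zero.

**Lemma 5.6.** *Let $2K+1<b_-\le b_+$. There are $h_0,D_0,C_3$, depending on $(K,b_-,b_+)$, with the following property. For $b\in[b_-,b_+]$ and $h\le h_0$, put $\epsilon=h^{(b-2K-1)/2}$ and $k=K-\epsilon$. There is a density $f_{b,h}$ such that $(k,f_{b,h})$ and $(K,f_0)$ belong to $\Theta(b,(b+1)/2,D_0)$, and*
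$$\chi^2(g_{b,h},g_0)\le C_3h^b,\qquad\epsilon/C_3\le\|f_{b,h}\|_{\mathbb L^2(1/4,1/2)}\le C_3\epsilon,$$
*where $g_{b,h}$ is the density of $Y$ under $(k,f_{b,h})$.*

*Proof.* Choose $h_0\le1/8$ so small that $\epsilon\le\min(1,K-1)$ and $h^{-\epsilon}\le2$. Let $X_0$ have density $f_0$. The density of $X_0B_{k+1,\epsilon}$ is
$$q(x)=x^kr(x),\qquad r(x)=\frac{\Gamma(K+1)}{\Gamma(k+1)\Gamma(\epsilon)}\int_0^2t^{\epsilon-1}\frac{f_0(x+t)}{(x+t)^K}\,dt .$$
By (2), the pair $(k,q)$ also gives $g_0$.

The function $r$ vanishes beyond $2$. It is bounded uniformly in $\epsilon$, as is each of its derivatives, because $\int_0^2t^{\epsilon-1}dt/\Gamma(\epsilon)=2^\epsilon/\Gamma(1+\epsilon)$. For $x\le1/2$, only $t\ge1/2$ contributes. Hence $r\asymp\epsilon$ and $|r^{(p)}|\le C_p\epsilon$ on $[0,1/2]$.

Define
$$f_{b,h}=\frac{q\,(1-\omega(\cdot/h))}{1-\varrho},\qquad\varrho=\int q\,\omega(\cdot/h)\le C\epsilon h^{k+1}.$$
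We may assume $\varrho\le1/2$. Then $f_{b,h}$ is a density supported in $[h,2]$, and the bounds on its norm over $(1/4,1/2)$ hold.

*Behaviour at zero.* With $\alpha=(b+1)/2$, we have $\epsilon=h^{\alpha-K-1}$. For $h\le x\le1/2$,
$$\int_0^xf_{b,h}\le C\epsilon x^{k+1}\le C\epsilon h^{k+1-\alpha}x^\alpha=Ch^{-\epsilon}x^\alpha\le2Cx^\alpha .$$
For other $x$ the required bound is immediate.

*Regularity.* Split $f_{b,h}$ by a smooth dyadic partition of unity into pieces supported in $[\lambda/2,2\lambda]$, where $\lambda$ runs over the powers of $2$ in $[h/2,4]$. The pieces with $\lambda\ge1/2$ have bounded norm $\|\cdot\|_b$, by (15). Each other piece has the form $\epsilon\lambda^ku_\lambda(\cdot/\lambda)$, where the $u_\lambda$ are supported in $[1/2,2]$ and are uniformly bounded in every $C^p$ norm. Since $\|\mathcal A^p[u_\lambda(\cdot/\lambda)]\|\le C\lambda^{1/2-p}$, (15) gives $\|u_\lambda(\cdot/\lambda)\|_b\le C\lambda^{(1-b)/2}$. As $k+(1-b)/2\le K+(1-b_-)/2<0$,
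$$\|f_{b,h}\|_b\le C+C\epsilon\sum_{\lambda\ge h/2}\lambda^{k+(1-b)/2}\le C+Ch^{-\epsilon}\le C'. \tag{16}$$

*Divergence.* We have $g_{b,h}=(g_0-e)/(1-\varrho)$, where $\int e=\varrho$ and
$$0\le e(y)=k\int_y^\infty\Big(1-\frac yx\Big)^{k-1}\frac{q(x)\omega(x/h)}x\,dx\le C\epsilon h^k\mathbf 1_{y\le2h}.$$
Therefore
$$\chi^2(g_{b,h},g_0)=\frac{\int e^2/g_0-\varrho^2}{(1-\varrho)^2}\le C\epsilon^2h^{2k+1}=Ch^{b-2\epsilon}\le4Ch^b.\qquad\square$$

**Remark 5.1.** If $b<2K+1$, fix $\epsilon$ so small that $b<2k+1$. The series in (16), taken over all dyadic $\lambda\le1/4$, then converges, and $\int_0^xq\le Cx^{k+1}$. No truncation is needed: for large $D$, the pairs $(k,q)$ and $(K,f_0)$ both lie in $\Theta$ and give the same law.

Note that $\Theta(b,(b+1)/2,D_0)\subset\Theta(s,\alpha,D)$ whenever $b=\max(s,2\alpha-1)$ and $D\ge D_0\geq1$.

**Proof of Theorem 3.2.** Apply Lemma 5.6 with $h=n^{-1/b}$. The two sample laws have bounded Kullback divergence. The orders differ by $\epsilon$ and the densities by at least $\epsilon/C_3$, where $\epsilon^2=n^{-1+(2K+1)/b}$. This gives the lower bound $n^{-1+(2K+1)/b}$ for both $k$ and $f$.

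It remains to obtain $n^{-2s/(2s+2K+1)}$ when $k=K$. Fix a nonzero $\phi\in C_c^\infty(0,1/2)$ and an integer $p>K$. For $\theta\in\{0,1\}^N$, set
$$\Phi_\theta(x)=\sum_{i=0}^{N-1}\theta_i\,\phi\big(N(x-\tfrac54)-\tfrac i2\big),\qquad v_\theta=N^{-p}(1+\vartheta)^p\Phi_\theta,\qquad f_\theta=f_0+N^{-s}v_\theta .$$
The functions $v_\theta$ are uniformly bounded and supported in $[5/4,7/4]$. They have integral zero, since $(1+\vartheta)u=(xu)'$. By (15), $\|v_\theta\|_s\le CN^s$. Thus $(K,f_\theta)\in\Theta$ when $N$ and $D$ are large.

Each bump of $v_\theta$ equals $x^p\phi^{(p)}\big(N(x-\frac54)-\frac i2\big)+O(1/N)$ on its support. Hence, for large $N$,
$$\|f_\theta-f_{\theta'}\|^2\ge cN^{-2s-1}\sum_i|\theta_i-\theta_i'| .$$

Let $g_\theta$ be the density of $Y$ under $(K,f_\theta)$. The difference $g_\theta-g_0$ is supported in $[0,7/4]$, and its Mellin transform is $N^{-s-p}(1-w)^p\Phi_\theta^*(w)/P_K(1-w)$. By Plancherel's identity and Hölder's inequality,
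$$\|g_\theta-g_0\|\le CN^{-s-p}\|\Phi_\theta\|^{K/p}\|\vartheta^p\Phi_\theta\|^{1-K/p}\le CN^{-s-K}.$$
So $\chi^2(g_\theta,g_0)\le CN^{-2s-2K}$.

The Varshamov-Gilbert lemma provides $M\ge2^{N/8}$ vectors $\theta$ at mutual Hamming distance at least $N/8$. The corresponding densities are at squared distance at least $cN^{-2s}$. Take $N=\lceil An^{1/(2s+2K+1)}\rceil$ with $A$ large. The Kullback divergences are then at most $\frac14\log M$, and Fano's inequality applies. □

**Proof of Theorem 3.3.** Let $M=\lfloor\sqrt{\log n}\rfloor$, and let $b_-=b_1<\dots<b_M=b_+$ be equally spaced. Apply Lemma 5.6 with $b=b_i$ and $h_i=(c_0\log\log n/n)^{1/b_i}$, where $0<c_0\le1$. We obtain pairs $(K-\epsilon_i,f_i)$, each in a class $\Theta(s,\alpha,D)$ with $(s,\alpha)\in\mathcal E$ and $b=b_i$, such that
$$\epsilon_i^2=(c_0\log\log n/n)^{1-(2K+1)/b_i}\ge c_0\,\rho_n(b_i,K),\qquad\epsilon_{i+1}/\epsilon_i\le e^{-c\sqrt{\log n}} .$$

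For $n$ large, the intervals with centres $K-\epsilon_i$ and radii $\epsilon_i/2$ are disjoint. So are the $\mathbb L^2$ balls with centres $f_i$ and radii $\epsilon_i/(2C_3)$, because $\|f_i-f_j\|\ge\epsilon_i/C_3-C_3\epsilon_j$ for $i<j$. Any estimator of $k$ or of $f$ therefore defines a test between the $M$ hypotheses, which is correct whenever the estimator falls in the right interval or ball.

The Kullback divergences from the sample law under $(K,f_0)$ are at most $2C_3c_0\log\log n$. This is at most $\frac14\log M$ if $c_0$ is small. Fano's inequality gives the result. □

## References

- Balabdaoui, F. and Di Noia, A. (2024). Asymptotic theory for nonparametric testing of $k$-monotonicity in discrete distributions. arXiv:2407.01751.
- Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **10**, 3114–3152. Correction (2017): **11**, 4845–4850. Numbering refers to the preprint of May 24, 2016.
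- Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. H. Poincaré Probab. Statist.* **56**, 36–67.
- Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* **15**, 3551–3573.
- Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309–340.
- Butucea, C., Matias, C. and Pouet, C. (2008). Adaptivity in convolution models with partially known noise distribution. *Electron. J. Stat.* **2**, 897–915.
- Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273–296.
- Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. Ser. B* **78**, 231–252.
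- Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**, 1390–1420.
- Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7**, 116–138.
- Giguelay, J. and Huet, S. (2018). Testing $k$-monotonicity of a discrete distribution. Application to the estimation of the number of classes in a population. *Comput. Statist. Data Anal.* **127**, 96–115.
- Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.
- Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7**, 108–115.
- Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.
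- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.
- Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.
- Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* **80**, 236–241.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
- Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751–761.
- Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* **23**, 189–207.

**Bibliographical note.** An iterated-logarithm price of adaptation, proved by Fano's inequality across scales as in Theorem 3.3, appears for the tail index in A. Carpentier and A. K. H. Kim (2015), Adaptive and minimax optimal estimation of the tail coefficient, *Statist. Sinica* **25**, 1133–1144.
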